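# A short proof of the exponential inequality for VLMC empirical trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galves, Maume-Deschamps and Schmitt bounded the probability that the algorithm Context misses the tree of a Variable Length Markov Chain. Their setting is a finite tree with positive transition probabilities, a search depth at least the height of the tree, and a threshold below the gap between contexts and their suffixes. We give a short, self-contained proof of a stronger bound in this setting, based on a single supermartingale. The published statement needs one correction, because overestimation is governed by the rarest candidate string rather than by the rarest context. We show this by an example, and we obtain the corrected statement with the original numerical constants and an explicit range of sample sizes.

**Mathematics Subject Classification.** 62M05, 60E15, 60J10.

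**Keywords and phrases.** Variable Length Markov Chain, context tree, algorithm Context, Poisson equation.

## 1. Introduction

In a Variable Length Markov Chain (VLMC), the law of the next symbol is determined by a suffix of the past, called its *context*. The model is due to Rissanen [14] and the name to Bühlmann and Wyner [1]. Rissanen's algorithm Context estimates the tree of contexts by removing from a large tree the branches that make little difference to the empirical predictions.

Galves, Maume-Deschamps and Schmitt [9, Theorem 2.1] gave an exponential bound on the error probability of this algorithm. They first prove a mixing inequality and insert it into the moment inequality of Dedecker and Doukhan [3]. Optimizing over the moments, as in Dedecker and Prieur [4], gives concentration of string counts. They then control the numerator and denominator of each empirical transition probability separately.

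Galves and Leonardi [7] treat unbounded trees by the same route; see also the survey [8]. For a likelihood-based gain, Garivier and Leonardi [10] handle overestimation by martingales, but still use weak dependence inequalities for underestimation.

The proof given here goes directly to the transition probabilities. A deviation of one of them forces a single additive functional $\sum f$ to be large. We choose a positive, nearly constant solution of the Poisson equation $u-Pu=f$, where $P$ is the transition operator. The inequality
$$Pu=u-f\le u\,e^{-f/u}$$
then yields a supermartingale, and Markov's inequality finishes the estimate. The same argument covers contexts, their extensions and their proper suffixes, so it handles both kinds of error. It needs no moment inequality, no concentration of counts and no spectral theory. In the exponent it gains a factor of at least two over the corrected form of [9], and it is linear in the probability of the rarest string, where that of [7] is quadratic.

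The correction concerns the inequality $p(v)\ge p_{\min}\rho^{\ell-h}$ for candidate strings $v$ (see Section 2 for notation). It is asserted at the end of the proof of Lemma 4.1 of [9], but can fail when the contexts have unequal lengths. In fact, **Theorem 2.1 of [9] is false as printed** (Proposition 2.3). We prove it exactly as printed whenever the asserted inequality holds. We also prove it for every finite tree with positive transitions once the factor $p_{\min}\rho^{\ell-h}$ in its first exponent is replaced by the minimum it was meant to bound (Corollary 2.2). That minimum already appears in [7].

The ingredients are classical. The supermartingale comes from the martingale of Donsker and Varadhan [6], which Cerf [2] also uses for finite samples. Glynn and Ormoneit [11] derive a Hoeffding inequality from the Poisson equation, but a bound of that type is quadratic in both the string probability and the mixing rate, which is too weak here. Bernstein inequalities for Markov chains are proved by operator methods in [12, 13]. Rates linear in the stationary probability are known for transitions out of a full state of a Markov chain [15, 16]; pruning also requires proper suffixes of contexts. Lemma 3.1 is the usual Dobrushin contraction [5], and the splitting of the series (3.3) into initial terms and a geometric tail is also used by Skórski [15] to bound hitting times. Our contribution is to combine the Donsker–Varadhan martingale with a shifted Poisson solution and apply it directly to the empirical ratio.

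Section 2 contains the notation and the statements. Section 3 proves the deviation inequality for transition probabilities. Section 4 deduces the results on trees and checks the counterexample.

## 2. Definitions and results

Let $A$ be a finite alphabet with $|A|\ge2$. Strings are written with the most recent symbol on the right, $|w|$ is the length of $w$, and $vw$ denotes concatenation. A *past* is a left-infinite string.

Let $\tau$ be a finite set of strings, the contexts, such that every past ends with exactly one of them. Suffixes of contexts are the *nodes* of $\tau$, and proper suffixes are its *internal nodes*. The children of an internal node $w$ are the strings $bw$, $b\in A$. We assume that the height $h=\max_{w\in\tau}|w|$ is at least 1.

Let $(X_i)_{i\in\mathbb Z}$ be a stationary VLMC with context tree $\tau$. Write
$$p(w)=\mathbb P(X_1^{|w|}=w),\qquad p(a|w)=\frac{p(wa)}{p(w)}.$$
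Given a past $x$ with context $w$, the next symbol has law $p(\cdot|x):=p(\cdot|w)$. As in [9], the following is assumed throughout.

**Positivity Assumption.** $\rho:=\min_{a\in A,\,w\in\tau}p(a|w)>0$.

In particular, every finite string has positive probability.

Let $N_n(w)$ be the number of occurrences of $w$ in $X_1,\dots,X_n$, and put
$$\hat p_n(a|w)=\frac{N_n(wa)+1}{N_n(w)+|A|},\qquad \Delta_n(b,w)=\max_{a\in A}|\hat p_n(a|w)-\hat p_n(a|bw)|.$$
Fix a depth $\ell$ and a threshold $\delta>0$. Call $w$ *significant* if $|w|<\ell$ and $\max_{b\in A}\Delta_n(b,w)>\delta$. The algorithm prunes the complete tree of height $\ell$ from the leaves towards the root: when all children of $w$ are leaves and $w$ is not significant, they are removed. Thus the internal nodes of the resulting tree $\hat\tau_n$ are the significant strings and their suffixes.

The constants of [9] are
$$p_{\min}=\min_{w\in\tau}p(w),\qquad \theta=\min_{v,w\in\tau}\sum_{a\in A}\min\{p(a|v),p(a|w)\},\qquad \beta=1-(1-\theta^h)^{1/h},$$
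and
$$D=\min_{w,v}\ \max_{a\in A}|p(a|w)-p(a|v)|.$$
In the last minimum, $w$ is a context and $v$ is a nonempty proper suffix of $w$. If $h=1$ there is no such pair, and we take $v$ empty. We also use
$$q_k=\min_{w\in A^k}p(w),\qquad L=(h+|A|-1)\,\theta^{-h}.$$

The tree has at least $1+h(|A|-1)\ge h+|A|-1$ leaves, whose probabilities sum to 1. Also $\beta\le\theta^h$. Hence
$$\max\{|A|,\ 1+h\theta^{-h}\}\le L\le\frac1{\beta p_{\min}}. \tag{2.1}$$
Extending strings to the right one symbol at a time gives
$$q_{k+1}\le q_k/2,\qquad q_h\rho^{\ell-h}\le q_\ell\le q_h\le p_{\min}\quad(\ell\ge h). \tag{2.2}$$

The main theorem is as follows. The condition $\delta<D$ is implicit in [9]; see Lemma 4.2 there.

**Theorem 2.1.** *If $n>\ell\ge h$ and $0<\delta<D$, then*
$$\mathbb P(\hat\tau_n\ne\tau)\le 8|A|^{\ell+1}\exp\left[-\frac{(n-\ell)\,q_\ell}{5L}\Big(\frac\delta2\Big)^2\right]+8|A|^{h+1}\exp\left[-\frac{(n-\ell)\,p_{\min}}{5L}\Big(\frac{D-\delta}2\Big)^2\right].$$

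Weakening the constants puts this in the form of [9], from a sample size that depends only on $\ell$ and $|A|$.

**Corollary 2.2.** *Let $\ell\ge h$ and $0<\delta<D$. Let $0<\sigma\le\pi\le p_{\min}$ with $\sigma\le q_\ell$. For every $n\ge\max\{13\ell,|A|^2\}$,*
$$\begin{aligned}\mathbb P(\hat\tau_n=\tau)\ge1-4e^{1/e}\Bigg(&|A|^\ell\exp\left[-n\frac{\beta\pi\sigma}{4e}\Big(\frac\delta2-\frac{|A|+1}{n\pi}\Big)^2\right]\\ &+|A|^h\exp\left[-n\frac{\beta\pi^2}{4e}\Big(\frac{D-\delta}2-\frac{|A|+1}{n\pi}\rho^{\ell-h}\Big)^2\right]\Bigg).\end{aligned} \tag{2.3}$$

The inequality printed in [9, Theorem 2.1] is (2.3) with $\pi=p_{\min}$ and $\sigma=p_{\min}\rho^{\ell-h}$. By (2.2), the corollary gives it in three forms.

- It holds **as printed** whenever $q_\ell\ge p_{\min}\rho^{\ell-h}$, which is the inequality asserted in the proof in [9].
- It holds **for every tree** with $\pi=p_{\min}$ and $\sigma=q_\ell$. Only one factor in the first exponent changes.
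- It holds **for every tree, with the printed formula**, if $p_{\min}$ is read as the least probability of a string of length $h$. Take $\pi=q_h$ and $\sigma=q_h\rho^{\ell-h}$.

Some correction is unavoidable.

**Proposition 2.3.** *There is a binary VLMC with $\rho>0$, $h=2$ and $D=1/6$ such that, for $\ell=2$ and $\delta=1/12$, inequality (2.3) with $\pi=\sigma=p_{\min}$ fails for all large $n$.*

Theorem 2.1 rests on one deviation inequality. Set $\mu(w)=p(w)$ if $|w|\le h$, and $\mu(w)=q_{|w|}$ if $|w|>h$.

**Theorem 2.4.** *For every string $w$ of length $k<n$, every $a\in A$ and every $0<t\le1/2$,*
$$\mathbb P\big(|\hat p_n(a|w)-p(a|w)|\ge t\big)\le4\exp\left[-\frac{(n-k)\,\mu(w)\,t^2}{5L}\right].$$

## 3. Proof of Theorem 2.4

The pasts $Z_i=X_{-\infty}^i$ form a stationary Markov chain with transition operator
$$P\phi(x)=\sum_{b\in A}p(b|x)\,\phi(xb).$$
All functions below depend on finitely many symbols. We write $\operatorname{osc}\phi=\max\phi-\min\phi$ and $\phi^\pm=\max\{\pm\phi,0\}$. The indicator that a past ends with $v$ is denoted by $\mathbf 1_v$.

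**Lemma 3.1.** *If $\phi$ depends only on the last $h$ symbols, then $\sum_{j\ge0}\operatorname{osc}P^j\phi\le h\theta^{-h}\operatorname{osc}\phi$.*

*Proof.* The operator $P$ preserves this class of functions and does not increase oscillations. Run the chain from two pasts, coupling each pair of new symbols so that they agree with conditional probability at least $\theta$. The first $h$ pairs all agree with probability at least $\theta^h$, so $\operatorname{osc}P^h\phi\le(1-\theta^h)\operatorname{osc}\phi$. Now sum in blocks of $h$ terms. □

**Lemma 3.2.** *Let $r,G>0$. If $\mathbb Ef(Z_0)=0$ and $\sum_{j\ge0}\operatorname{osc}P^jf\le G$, then for every $m\ge1$,*
$$\mathbb E\exp\Big[\lambda\sum_{i=1}^m(f-rf^-)(Z_i)\Big]\le1+r,\qquad\text{where }\lambda=\frac r{(1+r)G}.$$

*Proof.* Each $P^jf$ has mean zero, so $|P^jf|\le\operatorname{osc}P^jf$. Hence $\sum_{j\ge0}P^jf$ converges uniformly, and its oscillation is at most $G$. Adding a constant to it gives a function $u$ with
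$$u-Pu=f,\qquad \frac Gr\le u\le(1+r)\frac Gr.$$
Since $Pu=u(1-f/u)\le ue^{-f/u}$, the sequence
$$u(Z_{m+1})\exp\Big[\sum_{i=1}^m(f/u)(Z_i)\Big],\qquad m\ge0,$$
is a supermartingale. Therefore
$$\mathbb E\exp\Big[\sum_{i=1}^m(f/u)(Z_i)\Big]\le\frac{\max u}{\min u}\le1+r.$$
Finally $\lambda\le1/u\le(1+r)\lambda$, so $f/u\ge\lambda f^+-(1+r)\lambda f^-=\lambda(f-rf^-)$. □

*Proof of Theorem 2.4.* We treat the two tails together. Either let $E=\{\hat p_n(a|w)\ge p(a|w)+t\}$ and $B=\{a\}$, or let $E=\{\hat p_n(a|w)\le p(a|w)-t\}$ and $B=A\setminus\{a\}$. Put $y=p(B|w)+t$. We may assume $y\le1$, since otherwise $E$ is empty.

For $C\subset A$, write $N_C=\sum_{b\in C}N_n(wb)$, so that $N_A\le N_n(w)\le N_A+1$. On $E$ we have $N_B+1\ge yN_A$ in the first case, and $N_A-N_B+1\le(1-y)(N_A+1+|A|)$ in the second. In both cases,
$$N_B-yN_A\ge-|A|\quad\text{on }E. \tag{3.1}$$

Put $r=t/2\le1/4$ and $c=y-r\in[0,1]$, and define
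$$F=\sum_{b\in B}\mathbf 1_{wb}-c\sum_{b\in A}\mathbf 1_{wb},\qquad f=F+rp(w).$$
Then $\operatorname{osc}F\le1$, $\mathbb Ef(Z_0)=0$ and $f^-\le\sum_{b\in A}\mathbf 1_{wb}$. So (3.1) gives, on $E$,
$$\sum_{i=k+1}^n(f-rf^-)(Z_i)\ \ge\ N_B-(c+r)N_A+(n-k)rp(w)\ \ge\ (n-k)rp(w)-|A|. \tag{3.2}$$

To apply Lemma 3.2, we check that
$$\sum_{j\ge0}\operatorname{osc}P^jf=\sum_{j\ge0}\operatorname{osc}P^jF\le G:=\frac{L\,p(w)}{\mu(w)}. \tag{3.3}$$
If $k\le h$, then $PF$ depends only on the last $h$ symbols. By Lemma 3.1 the sum is at most $1+h\theta^{-h}\le L$.

If $k>h$, note that $P\mathbf 1_{vb}=\frac{p(vb)}{p(v)}\mathbf 1_v$ whenever $|v|\ge h$. Thus $PF=-r\mathbf 1_w$. Writing $w_1^i$ for the prefix of $w$ of length $i$, we get
$$P^{1+k-i}F=-r\,\frac{p(w)}{p(w_1^i)}\,\mathbf 1_{w_1^i}\qquad(h\le i\le k).$$
By (2.2), $p(w_1^i)\ge2^{k-i}q_k$. Sum the terms with $i>h$ geometrically, and apply Lemma 3.1 to the function with $i=h$. Since $r\le1/4$, the sum in (3.3) is at most
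$$1+\frac{rp(w)}{q_k}\,(2+h\theta^{-h})\le\frac{p(w)}{q_k}\,(1+h\theta^{-h})\le G.$$

Now (3.2), Lemma 3.2, stationarity and Markov's inequality yield
$$\mathbb P(E)\le(1+r)\,e^{\lambda|A|}\exp\left[-\frac{(n-k)\,\mu(w)\,r^2}{(1+r)L}\right].$$
We have $r^2/(1+r)\ge t^2/5$. Since $G\ge L\ge|A|$, the prefactor is at most $\frac54e^{1/5}<2$. Adding the two tails completes the proof. □

## 4. Proof of the main theorem

*Proof of Theorem 2.1.* Let $\varepsilon_n(w)=\max_a|\hat p_n(a|w)-p(a|w)|$, and consider two conditions:

1. $\varepsilon_n(w)<\delta/2$ for every string $w$ with $|w|\le\ell$.
2. $\varepsilon_n(w)<(D-\delta)/2$ for every node $w$ of $\tau$.

The first involves at most $2|A|^\ell$ strings, each with $\mu(w)\ge q_\ell$. The second involves at most $2|A|^h$ strings, each with $\mu(w)=p(w)\ge p_{\min}$. Both tolerances are at most $1/2$, because $D\le1$. By Theorem 2.4 and a union bound over $w$ and $a$, the probability that either condition fails is at most the bound claimed. It remains to show that together they imply $\hat\tau_n=\tau$.

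Suppose that $|w|<\ell$ and $w$ is not an internal node of $\tau$. Then $w$ ends with a context, so $p(\cdot|bw)=p(\cdot|w)$ for all $b$. By condition 1, $w$ is not significant. Hence all significant strings, and all their suffixes, are internal nodes of $\tau$.

Conversely, let $v$ be an internal node of $\tau$, and let $w$ be a longest internal node ending with $v$. The children $bw$ are contexts, and $w$ is nonempty unless $h=1$. By condition 2,
$$\Delta_n(b,w)\ge D-\varepsilon_n(w)-\varepsilon_n(bw)>\delta.$$
So $w$ is significant, and $v$ is an internal node of $\hat\tau_n$. The two trees have the same internal nodes, and are therefore equal. □

*Proof of Corollary 2.2.* Write the right side of (2.3) as $1-T_1-T_2$. The exponential in $T_i$ is $e^{-\alpha_i}$, with $\alpha_i$ of the form
$$\alpha_i=n\,\frac{\beta\pi s}{4e}\,(t-\eta)^2,\qquad 0\le\eta\le\frac{|A|+1}{n\pi}.$$
Here $(s,t)=(\sigma,\delta/2)$ for $i=1$, and $(s,t)=(\pi,(D-\delta)/2)$ for $i=2$.

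If $\eta>t$ for some $i$, then $\alpha_i\le(|A|+1)^2/(4en)<1$. In that case $T_i>1$ and there is nothing to prove. Otherwise, (2.1) and $n\ge13\ell$ give, for both $i$,
$$2\alpha_i\le\frac{nst^2}{2eL}\le\frac{(n-\ell)st^2}{5L},$$
because $1/(2e)<12/65$. Since $\sigma\le q_\ell$ and $\pi\le p_{\min}$, Theorem 2.1 gives
$$\mathbb P(\hat\tau_n\ne\tau)\le8|A|^{\ell+1}e^{-2\alpha_1}+8|A|^{h+1}e^{-2\alpha_2}\le T_1^2+T_2^2.$$
We conclude with $\min\{1,T_1^2+T_2^2\}\le T_1+T_2$. □

*Proof of Proposition 2.3.* Take $A=\{0,1\}$, $\tau=\{1,00,10\}$ and $\epsilon=10^{-7}$, with
$$p(1|1)=\epsilon,\qquad p(1|00)=\tfrac13,\qquad p(1|10)=\tfrac23.$$
The stationary law satisfies
$$p(00)=p(01)=p(10)=\frac{1-\epsilon}{3-2\epsilon},\qquad p(11)=\frac{\epsilon}{3-2\epsilon}.$$
Thus $p(1|0)=1/2$, $D=1/6$, $p_{\min}\ge1/4$, $\theta\ge1/3$ and $\beta\ge\theta^2/2\ge1/18$. Also $\delta/2=(D-\delta)/2=1/24$, and
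$$\frac{\beta p_{\min}^2}{4e\cdot24^2}>5\cdot10^{-7}.$$
For large $n$, inequality (2.3) with $\pi=\sigma=p_{\min}$ would therefore give $\mathbb P(\hat\tau_n\ne\tau)\le e^{-5\epsilon n}$.

Consider the event that the sample begins with $111010101$ and contains no further occurrence of $11$. Its probability is at least $p(111010101)(1-\epsilon)^n$, which exceeds $e^{-5\epsilon n}$ for large $n$. On this event $N_n(111)=1$, $N_n(11)=2$ and $N_n(1)\ge6$. Hence $\hat p_n(1|11)=1/2$ and $\hat p_n(1|1)\le3/8$, so $\Delta_n(1,1)\ge1/8>\delta$. The context $1$ is then significant, and $\hat\tau_n\ne\tau$. □

We end with two remarks. First, let $\epsilon\to0$ in this example. The constants $L$, $D$ and $p_{\min}$ stay bounded away from zero and infinity, while the error exponent is at most $-\log(1-\epsilon)\sim3q_2$. So the linear dependence on $q_\ell$ in Theorem 2.1 cannot be improved in general.

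Second, we have pruned from the leaves towards the root, as in [7, 8]. The wording of [9] could also be read as requiring every internal node of $\hat\tau_n$ to be significant. Under that rule the same proofs work with $D$ replaced by
$$\min_w\ \max_{a,b\in A}|p(a|bw)-p(a|w)|,$$
where $w$ ranges over the internal nodes of $\tau$. The condition $\delta<D$ alone would not make that rule consistent. For instance, if each symbol is the parity of the previous three, flipped with a small positive probability, then $D>0$ but $p(\cdot|w)$ is uniform whenever $|w|\le2$.
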